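# THE PRICE OF DEPTH-ROLE SUPERPOSITION: CAPACITY LAWS FOR REORDERED TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Möbius Learning asks the block groups of a Transformer to work in every cyclic order, and LayerShuffle asks them to work in random orders. We determine what these requirements cost. Suppose that $P$ groups, each with room for $r$ blocks, must exactly compute a generic softmax Transformer. The groups may encode its weights in any way and run arbitrarily long programs, but the state passed between them has bounded size. In a fixed order they can represent $rP$ blocks. In all cyclic orders they can represent $rP/2$, up to an additive term independent of $r$ and $P$, and one extra pass restores $rP$. In a random order the capacity is asymptotic to $r\sqrt P$. In all orders it is $\Theta(r+\sqrt{rP})$ for sufficiently wide models, and here coded weights beat copies of blocks by an unbounded factor. For every fixed family of schedules, an interval-covering problem gives the capacity to leading order in $r$. All the impossibility results follow from one localization theorem, proved with Ax's theorem on exponentials.

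| Required orders | Passes, relative to the target | Capacity in blocks |
|---|---|---|
| One fixed order | equal | $rP$ |
| All cyclic shifts | equal | $rP/2$ |
| All cyclic shifts | one more | $rP$ |
| A random order | one each | $r\sqrt P$ |
| All orders | one each | $\Theta(r+\sqrt{rP})$ |
| One tied group | any | $r$ |

Table 1: **Capacity to leading order.** Section 3 gives the hypotheses and error terms.

## 1 INTRODUCTION

A standard Transformer fixes the order of its blocks. Two training methods give this up. LayerShuffle executes the blocks in random order (Freiberger et al., 2024). Möbius Learning places block groups on a ring of workers and lets each data stream enter at its own worker (Zhu, 2026; Anonymous, 2027). Each group must then act as both an early and a late part of the network, which those works call *depth-role superposition*.

Anonymous (2027) asks whether one group can serve both roles, whether the roles interfere, and whether the method is weight tying in disguise. Its theory concerns a scalar network without attention, trained from a symmetric initialization. It leaves open what a Transformer loses when it must work in several orders.

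**Question:** *How many parameters are needed to compute the same Transformer from every starting point?*

Two copies of the network around the ring are enough. The hope behind superposition is to do better, by letting each stored number serve several depths. Parameter counting does not exclude this: if every group adds its own function of the input to a running sum, all orders agree and no capacity is lost. Identifiability of the weights does not exclude it either, since a group could store mixtures of many blocks. A lower bound must cover every such encoding.

Our contributions are:

- **Localization of weights.** Any sequence of group calls that computes a generic Transformer passes through its blocks in order. Each stretch of calls must store the blocks it passes, up to a bounded deficit (Theorem 1).
- **The price of cyclic folding.** Working from every starting point costs either one extra pass or a factor of two in parameters (Theorem 2). Weight tying costs a factor of $P$.
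- **Other orders.** We find the capacity under random orders, with its leading constant (Theorem 3), and under all orders (Theorem 4). For any fixed family of schedules and large groups, copying blocks is asymptotically optimal (Theorem 5).

To our knowledge, no parameter lower bound beyond dimension counting was known for a Transformer required to work in several orders. Appendix B discusses the closest results.

## 2 METHODOLOGY

We compare a *teacher*, which is an ordinary or looped Transformer, with a *student* that must reproduce it under several schedules.

### 2.1 Teachers

**Blocks.** Fix a width $d$, a feed-forward width $m\ge d$, and a number of heads $H$ dividing $d$. Let $\rho(h)=h/\sqrt{1+\|h\|^2}$, which is RMS normalization with a positive stabilizer, after rescaling. A block maps token states $h_\tau$ to $h_\tau^+$ by

$$
\begin{aligned}
y_\tau&=\rho(h_\tau),\\
h'_\tau&=h_\tau+\sum_{\alpha=1}^H\sum_{\tau'\le\tau}\operatorname{softmax}_{\tau'}\!\big(y_\tau^\top \mathsf Q_\alpha^\top\mathsf K_\alpha y_{\tau'}\big)\,\mathsf O_\alpha\mathsf V_\alpha y_{\tau'},\\
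h^+_\tau&=h'_\tau+B\operatorname{SiLU}\big(A\rho(h'_\tau)\big).
\end{aligned}
$$

Here $A,B^\top\in\mathbb R^{m\times d}$ and $\mathsf Q_\alpha,\mathsf K_\alpha,\mathsf V_\alpha,\mathsf O_\alpha^\top\in\mathbb R^{(d/H)\times d}$. For almost all weights, changes of basis inside each head make the first $d/H$ columns of $\mathsf K_\alpha$ and $\mathsf V_\alpha$ the identity. We impose this normalization. A block then has

$$n=2md+4d^2-2d^2/H$$

free parameters.

**Depth.** A teacher $\theta\in\mathbb R^{nD}$ has $D$ blocks and makes $L_0$ passes through them, so its depth is $K=DL_0$. An ordinary Transformer has $L_0=1$.

### 2.2 Students and Schedules

**Programs.** A *program* is a finite computation tree built from real constants, arithmetic, square roots, $\exp$, $\log$ and sign tests. Roots and logarithms require positive arguments. Programs can express softmax, ReLU, SiLU, normalization and top-$k$ expert routing. We place no bound on their size.

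**Groups.** The student has $P$ groups. Group $i$ stores $W_i\in\mathbb R^{rn}$, where $r$ is a positive integer. Another $S_0$ weights $W_*$, such as those of the input and output maps, are visible to all groups.

A *schedule* is a finite word $\sigma=(i_1,\dots,i_T)$ of groups. It computes

$$\xi_0=0,\qquad \xi_t=F_{\sigma,t}(W_{i_t},W_*,\text{input},\xi_{t-1})\in\mathbb R^w,$$

and predicts the first $d$ coordinates of $\xi_T$. The programs $F_{\sigma,t}$ form the student's architecture and do not depend on the teacher. Each call may see the input and know both the schedule and its position in it.

### 2.3 Capacity

Let $\mathcal S$ be a finite family of schedules. A student *realizes* $\theta$ if one choice of weights has the following property. For each $\sigma\in\mathcal S$, there is a nonempty open set of two-token inputs on which the prediction equals the teacher's final state for the second token. The weights may depend on $\theta$ in any way.

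The *capacity* $D^*(\mathcal S)$ is the largest $D$ for which some student realizes a set of teachers of positive Lebesgue measure. Above capacity, every student fails on almost every teacher.

We assume $w\ge2d+1$. Our constructions meet much stronger requirements than the definition asks. They work for all teachers and all sequence lengths, with state proportional to the length. Between the input and output maps, their group maps depend on neither $\sigma$ nor $t$.

## 3 THEORETICAL UNDERSTANDING OF DEPTH-ROLE SUPERPOSITION

### 3.1 Theoretical Setting

Error terms are measured in blocks through

$$\Delta=3+\frac{S_0+dw+2d^2}{n}.$$

If $w=O(m)$ and $S_0=O(n)$, then $\Delta=O(1)$. Some dependence on $w$ is necessary, because a large enough state could collect all the weights in any order.

**Theorem 1 (Localization).** *Suppose a student realizes a set of teachers of positive measure. Then there is a relation "$I$ holds $J$" between sets $I$ of groups and sets $J$ of teacher blocks with these properties.*

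1. *The relation persists when $I$ is enlarged or $J$ is reduced.*
2. *If $I$ holds each of $J_1,\dots,J_k$, then $|J_1\cup\dots\cup J_k|\le r|I|+k\Delta$.*
3. *Each schedule has integers $0=a_0\le a_1\le\dots\le a_T=K$ such that, for all $s<t$, the set $\{i_{s+1},\dots,i_t\}$ holds the blocks used at depths $a_s+1,\dots,a_t$.*

The proof is in Appendices C.1–C.3. Its idea is that exact agreement with the teacher survives certain interventions on neurons. These interventions show how far the student has progressed, even if its state bears no visible resemblance to the teacher's. They also let us feed new activations into a stretch of calls while keeping its incoming state fixed. The responses reveal the teacher's weights, so those calls must store them.

Applying the theorem to a whole schedule gives $D^*\le rP+\Delta$. Standard looping attains $rP$. A single tied group has capacity at most $r+\Delta$, however often it is called.

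### 3.2 Cyclic Orders

**Theorem 2 (The price of cyclic depth folding).** *Let $\mathcal S$ consist of the $P$ cyclic shifts of $(1,\dots,P)$, each repeated $L$ times. Put $\mu=\lceil(L_0+1)/L\rceil$ and assume $\mu\le P$. Then*

$$\left\lfloor\frac{rP}{\mu}\right\rfloor\le D^*(\mathcal S)\le\frac{rP}{\mu}+4\mu L\Delta .$$

When $L=L_0$ we have $\mu=2$. So for $D\gg L\Delta$, matching a standard looped Transformer at the same loop depth takes asymptotically twice its parameters. When $L=L_0+1$ we have $\mu=1$, and no extra parameters are needed. The error term does not grow with $P$, so the result also covers many small groups.

The reason for the factor of two is short. A block stored in only one place must be used at every visit to that place. The schedule that starts there needs all earlier blocks in the same place, and the schedule that ends there needs all later ones.

### 3.3 Random and Arbitrary Orders

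For the rest of this section, $L_0=1$.

**Theorem 3 (Square-root law).** *Fix $L\ge1$ and $\varepsilon,\delta\in(0,1)$. Consider the $P!$ schedules that repeat a permutation of the groups $L$ times. Let $D^*$ be the largest capacity of a family containing at least a fraction $\delta$ of them. There is $C=C(L,\varepsilon,\delta)$ such that, for $P\ge C$,*

$$r\big\lfloor(1-\varepsilon)\sqrt{LP}\big\rfloor\le D^*\le(1+\varepsilon)(r+C\Delta)\sqrt{LP}.$$

Thus $D^*\sim r\sqrt{LP}$ whenever $P\to\infty$ and $r/\Delta\to\infty$, at any relative rates. With a fixed number of passes, shuffling retains a vanishing fraction of the parameters.

**Theorem 4 (All orders).** *Let $\mathcal S$ consist of all permutations of the groups. Then*

$$D^*(\mathcal S)\le3r+6\sqrt{rP\Delta}+6\Delta.$$

*If $w\ge18m$ and $P\le rd^2$, then $D^*(\mathcal S)\ge\max\{r,\lfloor\sqrt{rP}/8\rfloor\}$. A student that only stores and executes whole teacher blocks has $D\le r$.*

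When $P\gg r$, superposition therefore gains a factor of order $\sqrt{P/r}$. In the construction, every group stores a linear mixture of pieces of each weight matrix.

### 3.4 General Families

For each schedule in $\mathcal S$, choose real cut points $0=a_0\le\dots\le a_T=\lambda$, and assign the interval $(a_{t-1},a_t]$ to group $i_t$. Call $\lambda$ *feasible* if this can be done so that, for every group, the union of its intervals over all schedules has length at most one. Let $\operatorname{cap}(\mathcal S)$ be the supremum of the feasible $\lambda$.

**Theorem 5 (Capacity of any family).** *If $\mathcal S$ contains $\Gamma$ calls in total, then*

$$\big|D^*(\mathcal S)-r\operatorname{cap}(\mathcal S)\big|\le P\Gamma\Delta .$$

The lower bound on $D^*$ uses only copies of blocks. The theorem includes schedules that drop groups, exit early or reverse direction.

## 4 APPLICATIONS AND IMPLICATIONS

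**Folding and tying.** At equal loop depth, cyclic folding retains half the capacity of standard looping, while tying retains a fraction $1/P$. The two are therefore different model classes, in line with the exact-sharing ablation of Anonymous (2027). Paying with an extra pass adds a fraction $1/L$ to the number of group calls, so folding is cheapest at large loop depth.

**Fitting data.** The obstruction already appears on a finite sample.

**Corollary 6.** *Let $D>D^*(\mathcal S)$, and fix a student and a probability density on two-token inputs. The following hold for almost every teacher.*

1. *With probability one, no weights reproduce the teacher under all schedules on $rnP+S_0+1$ independent inputs.*
2. *If the weights range over a compact set on which the predictions are defined and continuous, the mean squared error, averaged over schedules, is bounded away from zero.*

## AI USE STATEMENT

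This paper and its proofs were produced by a language model. No proof assistant was used.

## REPRODUCIBILITY STATEMENT

There are no experiments. Appendix C proves every result and states the external theorems it uses.

## A LIMITATIONS AND FUTURE WORK

The results concern exact computation on real inputs. Corollary 6 gives a positive error but no rate, and we prove nothing for finite vocabularies or finite precision. The teachers are dense and have no rotary encoding. The additive terms are too large to constrain the twelve-block models of Anonymous (2027). Capacity also says nothing about training, so these results do not explain the accuracy gains reported there.

## B ADDITIONAL RELATED WORK

### B.1 Sharing Schedules

Saunshi et al. (2025) and Xie et al. (2026) simulate untied networks by looped ones. Our counter construction uses the same idea of a clock in the hidden state. Liang & Chen (2026) obtain sharp approximation rates for every prescribed call sequence, fitting a separate network to each sequence. Marcotte & Bruna (2026) choose the order and gains of frozen blocks to fit the task, and they also use Ax's theorem. We require one set of weights to compute one function in many orders.

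### B.2 Identifiability, Communication and Coding

Fefferman (1994), Vlačić & Bölcskei (2020) and Grillo & Montúfar (2026) recover weights or depth within a given class of networks. Our students are arbitrary programs, and the question is where their information is stored.

Pointer-chasing bounds (Nisan & Wigderson, 1993) show that the order of speakers matters when the division of the data is prescribed. Here the student chooses the division and may encode across it.

Three tools come from earlier work. Measuring real-valued communication by ranks of derivatives goes back to Abelson (1980). Lemma C.1 is a form of the structure theorem of Risch (1979). The construction in Theorem 4 applies the coded matrix multiplication of Lee et al. (2018).

## C THEORY: TOOLS AND PROOFS

**Proof roadmap.** Appendix C.1 shows that identities between programs survive suitable interventions. Appendix C.2 studies how the teacher responds to them. Appendix C.3 combines the two to prove Theorem 1. The remaining upper bounds on capacity use only the statement of Theorem 1.

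**Ax's theorem** (Ax, 1971, Theorem 3). Let $u_1,\dots,u_f$ be real-analytic germs in $x\in\mathbb R^d$ that are $\mathbb Q$-linearly independent modulo constants. Then $\operatorname{trdeg}_{\mathbb R}\mathbb R(u,e^u)\ge f+\operatorname{rank}(\partial u/\partial x)$. We use the consequence

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(x,u,e^u)\ge f+d. \tag{1}$$

To obtain it, append $\kappa x_1,\dots,\kappa x_d$ to the list. Independence persists for all but countably many real $\kappa$, and the theorem gives $f+2d$. Removing the $d$ new exponentials lowers this by at most $d$.

**O-minimality.** The real exponential field is o-minimal (Wilkie, 1996), and programs are definable in it. We use the following consequences (van den Dries, 1998; van den Dries & Miller, 1994).

- A definable set with empty interior has lower dimension and measure zero.
- Dimension is at most the dimension of a projection plus the largest fibre dimension. Projection does not increase it.
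- A definable family of nonempty sets has a definable selection.
- A definable map on an open set is analytic on a dense open subset.

### C.1 Tilting Exponential Gates

Consider a program without branches, defined near $x_0\in\mathbb R^d$. Its *gates* are its occurrences of $\exp$ and $\log$. Gate $g$ has values $u_g$ and $v_g=e^{u_g}$. One is its input and the other its output.

The program *tilted by* $\lambda$ imposes $v_g=e^{u_g+\lambda_g}$ instead. Thus an exponential gate returns $e^{u_g+\lambda_g}$ and a logarithm gate returns $\log v_g-\lambda_g$. A *relation* is a rational vector $q$ for which $q\cdot u$ is constant in $x$ in the untilted program.

**Lemma C.1.** *If $\lambda$ is small and orthogonal to all relations, then every polynomial identity among the values of the program also holds, near $x_0$, in the tilted program.*

*Proof.* Call $g$ *free* if $u_g$ is not a constant plus a rational combination of earlier $u_{g'}$. Every other gate satisfies, for some real $\kappa$ and rational $q_{g'}$,

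$$u_g=\kappa+\sum_{g'<g}q_{g'}u_{g'},\qquad v_g=e^\kappa\prod_{g'<g}v_{g'}^{q_{g'}}. \tag{2}$$

Build a second program with inputs $(x,y)$. Replace the output of each free gate by a new variable $y_g$, and compute the output of each other gate by (2). The values of this program are analytic algebraic germs in $(x,y)$. They equal the original values on the graph $y=y(x)$ of the free outputs.

All original values are algebraic over $\mathbb R(x,y(x))$. By (1), the components of $(x,y(x))$ are therefore algebraically independent.

A nonzero algebraic germ $\psi$ satisfies an equation $\sum_i c_i(x,y)\psi^i=0$ with polynomial coefficients and $c_0\ne0$. If $\psi$ vanished on the graph, so would $c_0$, contradicting independence. Hence every algebraic identity on the graph holds for all nearby $(x,y)$. In particular, the second program satisfies the given identities and both equations in (2).

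It remains to show that the tilted program equals the second program evaluated at the tilted free outputs. We argue by induction along the program, and only non-free gates need checking. At such a gate, orthogonality gives $\lambda_g=\sum q_{g'}\lambda_{g'}$. The two values in (2) then satisfy $v_g=e^{u_g+\lambda_g}$, because the earlier gates satisfy their tilted equations. So the two programs return the same output. ∎

### C.2 The Tilted Teacher

Write a two-token input as $(c,x)$ and regard the first token $c$ as fixed. Let $\gamma_k$ be its normalized state on entering depth $k$. For the block at that depth, put $\mathsf M_\alpha=\mathsf Q_\alpha^\top\mathsf K_\alpha$ and $\mathsf N_\alpha=\mathsf O_\alpha\mathsf V_\alpha$. Attention acts on the second token by

$$G_k(h)=h+\sum_\alpha\mathsf N_\alpha\Big[\gamma_k+\operatorname{sig}\big(y^\top\mathsf M_\alpha(y-\gamma_k)\big)(y-\gamma_k)\Big],\qquad y=\rho(h),$$

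where $\operatorname{sig}(z)=e^z/(1+e^z)$. The map $G_k-\mathrm{id}$ is bounded and analytic, and $DG_k\to I$ at infinity. So $DG_k$ is invertible on a dense open set.

The teacher's gates are the exponentials in the second token's attention and feed-forward sigmoids. Under a tilt $b$ of the feed-forward gates, its states satisfy $h_0=x$ and

$$h_k'=G_k(h_{k-1}),\quad z_k=A_k\rho(h_k'),\quad p_k=\operatorname{sig}(z_k+b_k),\quad h_k=h'_k+B_k(p_k\odot z_k).$$

A general tilt also shifts the attention sigmoids. All these quantities are analytic on the whole space of $(\theta,c,x,b)$. Write $u(b)$ for the vector of all gate arguments. For any vector indexed by the teacher's gates, a subscript $k$ denotes its feed-forward part at depth $k$.

**Lemma C.2 (Tilts reach every later depth).** *Let $j$ be the first depth with $b_j\ne0$, and suppose it exists. Then $\partial_bh_K$ is not identically zero in $(\theta,c,x)$. Neither is $\partial_b(q\cdot u)$, for any rational $q$ with $q_k\ne0$ at some depth $k>j$. Here $\partial_b$ is the derivative at zero tilt in direction $b$.*

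*Proof.* Set $\mathsf Q_\alpha=\mathsf O_\alpha=0$. The attention arguments then vanish and their tilts have no effect. Replace $(x,A,B)$ by $(\epsilon x,A/\epsilon,\epsilon B)$, divide the states by $\epsilon$, and let $\epsilon\to0$. An identically zero derivative would remain zero in the limiting system

$$z_k=A_kh_{k-1},\qquad h_k=h_{k-1}+B_k(p_k\odot z_k).$$

Choose the entries of the $D$ pairs $(A,B)$ algebraically independent over $\mathbb Q$. For rational $q_k\ne0$, we then have $q_k^\top A_k\ne0$. If $k\ge2$, every entry of $q_k^\top A_kB_{k-1}$ is also nonzero.

We first show that, at zero tilt, the components of $x,p_1,\dots,p_K$ are algebraically independent over $\mathbb R$. Assume this through depth $k-1$. For $i\le k$, each entry of $z_i$ is a nonzero polynomial in $(x,p_{<i})$, as setting all $p$ to zero shows. Take a rational combination of entries of $z_1,\dots,z_k$ whose last nonzero part is $q_i$. If $i=1$, it is a nonzero linear form. Otherwise its coefficient of $p_{i-1,\nu}$ is $(q_i^\top A_iB_{i-1})_\nu z_{i-1,\nu}\ne0$. So the combination is never constant, and (1) gives independence through depth $k$.

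Now write a dot for $\partial_b$ and put $\zeta_k=b_k+\dot z_k$. Then

$$\dot h_k=\dot h_{k-1}+B_k\big(p_k\odot\dot z_k+z_k\odot p_k\odot(1-p_k)\odot\zeta_k\big).$$

This is a polynomial in $(x,p_{\le k})$. Its coefficient of $p_{k,\nu}^2$ is $-z_{k,\nu}\zeta_{k,\nu}$ times column $\nu$ of $B_k$.

Suppose $\zeta_k\ne0$. Then $\dot h_k\ne0$, and $q_{k+1}\cdot\dot z_{k+1}$ depends on $p_k$ for every rational $q_{k+1}\ne0$. In particular $\zeta_{k+1}\ne0$. Since $\zeta_j=b_j\ne0$, this applies at every depth from $j$ onward, which proves the first claim.

For the second, let $k>j$ be the last depth with $q_k\ne0$. Then $q_k\cdot\dot z_k$ depends on $p_{k-1}$, and the earlier terms of $q\cdot\dot u$ do not. ∎

We next recover weights from responses to tilts. Call $\theta$, together with $d$ inputs $(c_1,x),\dots,(c_d,x)$, *regular* if the following hold.

- All matrices $A,B,\mathsf Q_\alpha,\mathsf O_\alpha$ have full rank.
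- At each input, no untilted $z_k$ has a zero entry.
- At each depth, the $d$ vectors $\gamma_k$ are linearly independent.
- In each block, the $2H$ matrices $\pm(\mathsf M_\alpha+\mathsf M_\alpha^\top)$ are distinct.

Each condition fails only on the zero set of a nonzero analytic function. For the second and third, take $\mathsf O_\alpha=B=0$ to see this. Regular tuples are thus open and dense.

Given a regular tuple, fix its inputs. Take a neighbourhood $\Theta$ of $\theta$ on which regularity persists and, in each block, the $2H$ signed matrices stay in disjoint balls.

**Lemma C.3 (Responses determine blocks).** *Let $0\le j$ and $j+4\le j'\le K$. Suppose $\theta,\tilde\theta\in\Theta$ have the same blocks at depths $j+1$, $j+2$ and $j'$. Suppose also that, at each of the $d$ inputs, they have:*

- *the same states of both tokens after depth $j$;*
- *the same responses $z_k(b)-z_k(0)$, for all $k\le j'$ and all small feed-forward tilts $b$ supported at depths at least $j+2$.*

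*Then they have the same blocks at all depths $j+1,\dots,j'$.*

*Proof.* By analyticity, $z_k(b)-\tilde z_k(b)$ is independent of $b$ for all tilts with this support, small or not.

**1. Separating the sublayers.** Suppose $A_k\rho(G_k(h))-\tilde A_k\rho(\tilde G_k(h))$ equals a constant $\kappa$ on a nonempty open set. Then it does so everywhere. Put $h=tv$ with $\|v\|=1$ and let $t\to\pm\infty$. This gives $\pm(A_k-\tilde A_k)v=\kappa$, so $\kappa=0$ and $A_k=\tilde A_k$. Since $A_k$ and $\rho$ are injective, $G_k=\tilde G_k$.

**2. Feed-forward weights.** Fix one input. We prove by induction on $k=j+3,\dots,j'$ that

$$h_{k-1}(b)=\tilde h_{k-1}(b)\ \text{ for all such } b,\qquad A_k=\tilde A_k,\qquad G_k=\tilde G_k.$$

By regularity, varying $b_{k-1}$ alone moves $h_{k-1}$ over an open set. For $k=j+3$, the first equality follows from the hypotheses, and step 1 gives the others.

Assume the claim at $k<j'$, and vary only $b_{k-1}$ and $b_k$. The common state $h'=h_k'$ covers a nonempty open set as $b_{k-1}$ varies. Sending all entries of $b_k$ to $-\infty$ sends both $h_k$ and $\tilde h_k$ to $h'$. Step 1 gives $A_{k+1}=\tilde A_{k+1}$ and $G_{k+1}=\tilde G_{k+1}$, and shows that the constant $z_{k+1}-\tilde z_{k+1}$ is zero. Hence

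$$G_{k+1}\big(h'+B_k(p\odot z_k)\big)=G_{k+1}\big(h'+\tilde B_k(p\odot z_k)\big)\qquad\text{for all }p\in(0,1)^m.$$

Choose $h'$ so that $DG_{k+1}(h')$ is invertible and $z_k=A_k\rho(h')$ has no zero entry. Local injectivity for small $p$ gives $B_k=\tilde B_k$. Then $h_k(b)=\tilde h_k(b)$, which completes the induction.

**3. An independence fact.** Let $\psi_1,\dots,\psi_f$ be nonzero polynomials that vanish at zero and are distinct up to sign. Then $1,\tanh\psi_1,\dots,\tanh\psi_f$ are linearly independent over the polynomials.

To see this, restrict a supposed relation to a generic ray, and change signs so that every $\psi_i\to+\infty$. We have $\tanh\psi_i=1-(2+o(1))e^{-2\psi_i}$. The polynomial part of the relation tends to zero, so it vanishes. Among the terms with nonzero coefficient, the one with the slowest-growing $\psi_i$ dominates, because the differences $\psi_i-\psi_{i'}$ are nonconstant polynomials. This is a contradiction.

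**4. Attention weights.** Use induction on $k$ again, for $j+3\le k<j'$. The blocks at depths $j+1,\dots,k-1$ agree, so $\gamma_k=\tilde\gamma_k$. Put $y=\gamma_k+v$ and $\phi_\alpha(v)=(\gamma_k+v)^\top\mathsf M_\alpha v$. The equality $G_k=\tilde G_k$ extends from the unit ball to all $y$. It says that

$$\sum_\alpha\tanh(\phi_\alpha/2)\,\mathsf N_\alpha v-\sum_\alpha\tanh(\tilde\phi_\alpha/2)\,\tilde{\mathsf N}_\alpha v$$

is a polynomial in $v$.

Since $\mathsf N_\alpha\ne0$, step 3 forces $\phi_\alpha$ to equal another of these arguments up to sign. By the choice of $\Theta$, the only possibility is $\phi_\alpha=\tilde\phi_\alpha$, and then $\mathsf N_\alpha=\tilde{\mathsf N}_\alpha$. Comparing linear terms gives $\gamma_k^\top\mathsf M_\alpha=\gamma_k^\top\tilde{\mathsf M}_\alpha$ at all $d$ inputs, so $\mathsf M_\alpha=\tilde{\mathsf M}_\alpha$. The normalization of $\mathsf K_\alpha,\mathsf V_\alpha$ and the full rank of $\mathsf Q_\alpha,\mathsf O_\alpha$ now determine all four factors. ∎

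### C.3 Proof of Theorem 1

**1. Analytic weights.** Every nonempty open set contains a rational box, and there are countably many such boxes. So we can fix an input box for each schedule such that a set of teachers of positive measure is realized on those boxes. This set is definable. By o-minimality, it contains an open box $\Theta$ on which suitable student weights $W(\theta)$ can be chosen analytically.

We treat the schedules one at a time, shrinking $\Theta$ finitely often. Follow a schedule's computation on a box of triples $(\theta,c,x)$. Each sign test examines an analytic function. That function either vanishes identically or has constant sign on a smaller box. After shrinking, the student is one fixed program without branches.

**2. Common relations.** Join this program with the teacher's. Let $\mathcal R$ be the space of rational $q$ for which $\nabla_x(q\cdot u)$ vanishes on the whole box, where $u$ now lists the gate arguments of both programs.

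For each rational $q\notin\mathcal R$, the pairs $(\theta,c)$ at which $q$ is a relation form a null set. So $\mathcal R$ is exactly the space of relations for almost every $(\theta,c)$. For small $\lambda\perp\mathcal R$, Lemma C.1 gives

$$q\cdot u(\lambda)=q\cdot u(0)\quad(q\in\mathcal R),\qquad\text{tilted student output}=\text{tilted teacher output}. \tag{3}$$

On a smaller box, the tilted values are jointly analytic for all small $\lambda$. By analyticity and continuity, (3) holds on all of that box.

Let $\mathcal R_t$ consist of the teacher parts of those $q\in\mathcal R$ that vanish on all student gates after call $t$. These spaces increase with $t$. Any teacher tilt $b\perp\mathcal R_t$ extends to a tilt $\lambda(b)\perp\mathcal R$ that is zero on the first $t$ calls. Indeed, the projection of $\mathcal R^\perp$ to a set of coordinates is the annihilator of the vectors of $\mathcal R$ supported there. Choose $\lambda(b)$ linear in $b$. It does not depend on $\theta$.

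Under $\lambda(b)$ the first $t$ calls are unchanged. So (3) gives

$$\partial_b(q\cdot u)=0\quad(q\in\mathcal R_t,\ b\perp\mathcal R_t),\qquad\partial_bh_K=0\quad(b\perp\mathcal R_T). \tag{4}$$

These identities involve only the teacher. By analyticity they hold for all $(\theta,c,x)$.

**3. Progress.** Let $a_t$ be the largest $j\le K$ such that $\mathcal R_t$ contains the coordinate vectors of all feed-forward gates at depths at most $j$. This sequence is nondecreasing, and $a_0=0$ because $z_1$ is not constant. By (4) and Lemma C.2, every $b\perp\mathcal R_T$ has zero feed-forward part. Hence $a_T=K$.

Suppose $a_s=j<K$. Then some $b\perp\mathcal R_s$ has its first nonzero feed-forward part at depth $j+1$. By (4) and Lemma C.2, every $q\in\mathcal R_s$ has $q_k=0$ for $k\ge j+2$. Therefore *every* feed-forward tilt supported at depths at least $j+2$ is orthogonal to $\mathcal R_s$.

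**4. Recovering blocks from a stretch of calls.** Choose a regular tuple inside the box, and shrink $\Theta$ as required for Lemma C.3. Fix $s<t$, and put $j=a_s$, $j'=a_t$ and $I=\{i_{s+1},\dots,i_t\}$. Suppose that $j'\ge j+4$.

Take a small feed-forward tilt $b$ supported at depths at least $j+2$. By step 3, it has an extension $\lambda(b)$ that vanishes on the first $s$ calls. For $k\le j'$, the definition of $a_t$ and (3) express $z_k(b)-z_k(0)$ as a fixed linear combination of changes in student gate arguments during the first $t$ calls.

The first $s$ calls contribute nothing. The remaining changes are determined by $b$, the input, $W_*$, the untilted state $\xi_s$, and $(W_i)_{i\in I}$. By Lemma C.3, the blocks at depths $j+1,\dots,j'$ are thus determined on $\Theta$ by $(W_i)_{i\in I}$ and these analytic functions of $\theta$:

- $W_*$, which has $S_0$ entries;
- $\xi_s$ at the $d$ inputs, with $dw$ entries;
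- both teacher token states after depth $j$ at the $d$ inputs, with $2d^2$ entries;
- three teacher blocks, with $3n$ entries.

This is $n\Delta$ extra functions in all. If $j'\le j+3$, the same conclusion holds with the blocks themselves as the extra functions.

**5. Linearization.** Choose $\theta^*\in\Theta$ near which all the finitely many determining maps of step 4 have constant rank. A smooth function that is constant on the fibres of such a map has its differential in the span of the map's differentials.

At $\theta^*$, let $U_I$ be the span of the differentials of $(W_i)_{i\in I}$. Let $E_J$ be the span of the coordinate differentials of the blocks in $J$. Then $\dim U_I\le rn|I|$ and $\dim E_J=n|J|$.

Say that $I$ *holds* $J$ if the image of $E_J$ modulo $U_I$ has dimension at most $n\Delta$. Property 1 is immediate, and step 4 gives property 3. If $I$ holds $J_1,\dots,J_k$, then

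$$n|J_1\cup\dots\cup J_k|\le\dim U_I+kn\Delta,$$

which is property 2. ∎

### C.4 Proof of Theorem 2

**The counter construction.** Let each group store up to $r$ teacher blocks. The state contains the token states and the number of depths completed. A called group applies the next teacher block for as long as it stores that block, stopping at depth $K$. By induction on the calls, this greedy rule is never behind any other way of executing the stored blocks in order.

For $D=\lfloor rP/\mu\rfloor$, write the word $(1,\dots,D)$ around the ring $\mu$ times, with at most $r$ letters per group. Each schedule reads a rotation of $(1,\dots,D)^{\mu L}$. Such a rotation contains $\mu L-1\ge L_0$ consecutive complete copies. This proves the lower bound.

**Upper bound.** Divide the ring into $k\le2\mu$ arcs, each with at most $P/\mu$ groups. Keep only the $k$ schedules that start at the beginning of an arc. A visit to an arc occupies calls $s+1,\dots,t$, and we say it *handles* the blocks at depths $a_s+1,\dots,a_t$.

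For an arc $I$, let $J_I$ be the set of blocks handled in its $kL$ visits over these schedules. Theorem 1 gives

$$|J_I|\le r|I|+kL\Delta. \tag{5}$$

If some $J_I$ contains all $D$ blocks, (5) proves the bound. Assume none does. Then each visit covers fewer than $D$ consecutive depths, so it handles each block at most once.

We claim that every block $\beta$ lies in at least $\mu$ of the sets $J_I$. Otherwise, each schedule makes at most $(\mu-1)L\le L_0$ visits to the arcs with $\beta\in J_I$. The block must be handled $L_0$ times, so every one of these visits handles it.

Fix such an arc $I$. In the schedule that begins with $I$, the first visit handles $1,\dots,\beta$. In the schedule that ends with $I$, the last visit handles $\beta,\dots,D$. So $J_I$ contains all blocks, a contradiction.

Summing (5) now gives $\mu D\le rP+k^2L\Delta\le rP+4\mu^2L\Delta$. ∎

### C.5 Walks and the Proof of Theorem 4

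From here through the proof of Theorem 5, $L_0=1$. Fix an integer $\ell>\Delta$ and divide the first $N\ell\le D$ blocks into $N$ consecutive *chunks* of length $\ell$. By property 2, a set of $k$ groups holds at most $kR$ chunks, for any $R\ge r/(\ell-\Delta)$. By convention, no set holds a chunk numbered above $N$.

A *walk* along a word of groups is a nondecreasing sequence $e_0,e_1,\dots$ in $\{0,\dots,N\}$ with this property: for all $s<t$, the set $\{i_{s+1},\dots,i_t\}$ holds each of the chunks $e_s+2,\dots,e_t$. By Theorem 1, every required schedule has a walk from $0$ to $N$, namely $e_t=\min\{N,\lfloor a_t/\ell\rfloor\}$.

**Upper bound.** Take $\ell=\lceil2\Delta\rceil\le3\Delta$, $R=r/\Delta$ and $N=\lfloor D/\ell\rfloor$. Divide the groups into $Z=\lceil P/k\rceil$ batches of at most $k$ groups.

We order the batches as follows, starting from $f_0=0$. At step $j$, let $v$ be the least integer with $v\ge f_{j-1}+2$ such that some unused batch does not hold chunk $v$. Call that batch next, and set $f_j=v-1$.

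By induction, any walk from $0$ is at most $f_j$ after batch $j$, since reaching $v$ would require that batch to hold chunk $v$. The last batch was unused at every step, so it holds the chunks $f_{j-1}+2,\dots,f_j$ for every $j$. Therefore $N\le f_Z\le kR+Z$, and

$$D\le\ell(N+1)\le3kr+3\Delta(P/k+2).$$

Taking $k=\lceil\sqrt{P\Delta/r}\,\rceil$ gives the stated bound.

**Coded construction.** Storing the whole teacher in every group gives $D=r$, which suffices if $P<r$. Otherwise put $k=\lceil\sqrt{P/r}\,\rceil\le d$ and $D=\lfloor\sqrt{rP}/8\rfloor$.

A block uses four matrices in succession: the stacked queries, keys and values, the joint output projection, $A$, and $B$. All its other operations use no weights. These matrices have at most $2n$ entries in total, and each has at least $d$ rows.

Pad each matrix with zero rows, at most doubling its size, and split it into $k$ equal horizontal pieces $X_0,\dots,X_{k-1}$. Group $i$ stores $\sum_j i^jX_j$ for every matrix. This takes at most $4nD/k\le rn$ numbers.

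When called, a group multiplies its share of the current matrix by the current vector $y$ of each token. It records the results and its own index. Any $k$ groups supply $k$ values of the polynomial $\sum_j t^jX_jy$, so the last of them recovers the full product by interpolation. The teacher is complete after $4kD\le P$ calls, in any order.

Each token needs at most $d+m+6m$ state coordinates, for its residual state, current vector and recorded shares. With the indices and a counter, $18m$ coordinates suffice for two tokens.

**Whole blocks.** Suppose the groups only store and execute whole blocks. We may assume they do so greedily. At each step, call an unused group that would advance least. Every other unused group also stores the blocks executed in that step. The last group therefore stores all $D$ blocks, so $D\le r$. ∎

### C.6 Proof of Theorem 3

**Construction.** Divide the teacher into $Z=\lfloor(1-\varepsilon)\sqrt{LP}\rfloor$ segments of $r$ blocks. Give each segment to its own $\lfloor P/Z\rfloor$ groups, and use the counter construction.

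Generate the permutation by placing the groups independently and uniformly on a circle of length one. The successive distances travelled to reach a group with the next segment are independent. Each is the minimum of $\lfloor P/Z\rfloor$ uniform variables, so it has mean at most $Z/P$ and variance at most $(Z/P)^2$. Their sum has mean at most $(1-\varepsilon)^2L$ and variance at most $Z^3/P^2\to0$. Thus $L$ passes suffice with probability tending to one.

**1. Setup for the upper bound.** Suppose no constant $C$ works, and take counterexamples with $C\to\infty$. Replace $r$ by $r+C\Delta$, which preserves the conclusions of Theorem 1. Along this sequence,

$$P\to\infty,\qquad r/\Delta\to\infty,\qquad D>(1+\varepsilon)r\sqrt{LP}.$$

Put $\ell=\lceil\sqrt{r\Delta}\,\rceil$ and $R=\lceil r/(\ell-\Delta)\rceil$. Then $R\sim r/\ell\to\infty$, and we may take

$$N=\big\lceil(1+\varepsilon/2)R\sqrt{LP}\,\big\rceil. \tag{6}$$

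Fix a small $\eta>0$, and put $M=\lceil1/\eta\rceil$ and $T=\lceil(1+3\eta)P/M\rceil$.

Let $p_v$ be the fraction of groups that hold chunk $v$ on their own, so that $\sum_vp_v\le R$. Give chunk $v$ the weight $\omega_v=(p_v+\eta R/N)^{-1}$. Then

$$\sum_v\omega_v^{-1}\le(1+\eta)R. \tag{7}$$

**2. The maximal walk.** Constant sequences are walks, and the pointwise maximum of two walks is a walk. A walk also remains one if extra calls are inserted or appended and it stays still during them.

So each starting point $g$ has a maximal walk $e$. It dominates all walks starting at or below $g$, and $e_t$ depends only on the first $t$ calls. In steps 3 and 4, we run this walk on independent uniform calls.

When the walk advances at call $t$, we call chunk $e_{t-1}+1$ *leading* and the other newly passed chunks *interior*.

**3. Interior chunks have small total weight.** The interior chunks of call $t$ are held by $i_t$, so there are at most $R$ of them. Let $Y_t$ be the total weight of the chunks among $e_{t-1}+2,\dots,e_{t-1}+R+1$ that $i_t$ holds. This bounds their weight.

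Given the past, $Y_t$ has mean at most $R$, and $0\le Y_t\le N/\eta$. Its conditional variance is thus at most $RN/\eta$. Chebyshev's inequality for the associated martingale gives

$$\Pr\Big\{\sum_{t\le T}Y_t>(1+\eta)TR\Big\}\le\frac{N}{\eta^3TR}=O(P^{-1/2}).$$

**4. Leading chunks are few.** Put $k=\lfloor\eta N/R\rfloor$, which has order $\sqrt P$. Call a position $v$ *easy* if $k$ independent uniform groups together hold chunk $v+2$ with probability at least $1/2$. There are at most $2kR\le2\eta N$ easy positions.

A visited position $v$ *stalls* if the $k$ calls after its first visit do not hold chunk $v+2$. During those calls the walk stays in $\{v,v+1\}$. Each call therefore belongs to at most two stalls, and at most $2(T+k)/k$ positions visited by time $T$ stall.

The first visit to a position is a stopping time. So a visited position that is not easy stalls with conditional probability at least $1/2$. The expected number of non-easy positions visited by time $T$ is then at most $4(T+k)/k=O(\sqrt P)=o(N)$.

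Let $\mathcal E=\{v+1:v\text{ is easy}\}$. By step 3 and Markov's inequality, the following holds with probability $1-o(1)$.

> $(\ast)$ Apart from $\mathcal E$ and at most $\eta N/(LM)$ other chunks, the chunks passed by the maximal walk from $g$ have total weight at most $(1+\eta)TR$.

**5. From independent calls to permutations.** Divide each of the $L$ passes into $M$ phases of at most $\lceil P/M\rceil$ calls. Each phase is distributed as the first distinct values of an independent uniform sequence.

Until enough distinct values have appeared, each draw is new with probability at least $1-\eta$. Since $(1+3\eta)(1-\eta)>1$, they appear within $T$ draws with probability $1-o(1)$. Inserting calls preserves walks, so $(\ast)$ holds for each phase and each fixed $g$ with probability $1-o(1)$.

Choose a grid of $O(LM/\eta)$ starting points in $\{0,\dots,N\}$, containing $0$ and $N$, with spacing at most $\eta N/(LM)$. By a union bound, $(\ast)$ holds for all phases and all grid points with probability $1-o(1)$. No independence between phases is needed.

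Since $\delta>0$, some required schedule has this property. Take its walk from $0$ to $N$. In each phase, round the starting position up to the grid and compare with the maximal walk from there.

Discard $\mathcal E$, the other exceptions in $(\ast)$, and the chunks lost in rounding. At least $(1-4\eta)N$ chunks remain, and their total weight is at most $LM(1+\eta)TR$. By Cauchy–Schwarz and (7),

$$(1-4\eta)^2N^2\le LM(1+\eta)^2TR^2=(1+O(\eta))LPR^2.$$

For $\eta$ small in terms of $\varepsilon$, this contradicts (6). ∎

### C.7 Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5.* Use the integers $a_t$ of Theorem 1 as cut points. By property 2, the intervals assigned to any one group have a union of length at most $r+\Gamma\Delta$. Rescaling gives $D^*\le(r+\Gamma\Delta)\operatorname{cap}(\mathcal S)$.

Conversely, let $\lambda$ be feasible and $r>\Gamma$. Put $D=\lfloor(r-\Gamma)\lambda\rfloor$ and multiply the cut points by $D/\lambda$. Each group now has a union of at most $\Gamma$ intervals, of total length at most $r-\Gamma$. This union contains at most $r$ integers. Store the blocks with those indices and use the counter construction.

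Hence $D^*\ge(r-\Gamma)\operatorname{cap}(\mathcal S)-1$, which is also true trivially when $r\le\Gamma$. Since $\operatorname{cap}(\mathcal S)\le P$ and $\Delta\ge3$, the theorem follows. ∎

*Proof of Corollary 6.* Almost every teacher is not realized. Fix such a teacher. For every choice of weights, some schedule then agrees with it only on a definable set with empty interior. That set has dimension at most $2d-1$ and measure zero.

For part 1 we count dimensions, as in Sontag (2002). The $M$-tuples of inputs that some weights fit under all schedules form a definable set of dimension at most $rnP+S_0+M(2d-1)$. This is less than $2dM$ when $M>rnP+S_0$, so the set has measure zero.

For part 2, the error is positive at every choice of weights. It is lower semicontinuous by Fatou's lemma, so it has a positive lower bound on a compact set. ∎
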